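# Exact full-Newton steps for LCCO: a doubly logarithmic upper bound and a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many full-Newton steps are needed for linearly constrained convex optimization (LCCO) when only the centering equation is linearized. We call such a step exact. It is an ordinary Newton step for a quadratic objective, and a diagonally scaled proximal step in general. From a central point with duality gap $n$, path following reaches accuracy $\epsilon$ in $O(\sqrt n\,L)$ exact steps, where $L=\log\frac n\epsilon\ge2$. We show that $O(n\log L)$ exact steps suffice for every continuously differentiable convex objective. This bound counts steps only, and our rule for selecting them takes exponential time. For $n$ and $L$ above absolute constants, we also show that every randomized method which accesses the objective through exact steps, values and gradients needs $\Omega(\min\{\sqrt n\,L,\,n\})$ queries.

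**Keywords** Linearly constrained convex optimization · Interior point methods · Full-Newton step · Oracle complexity · Matrix scaling

**Mathematics Subject Classification** 90C25 · 90C51 · 90C60

## 1 Introduction

Let $f:\mathbf R^n\to\mathbf R$ be convex and continuously differentiable. We study the LCCO problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

whose Wolfe dual is

$$(D)\qquad \max\ b^Ty+f(x)-x^T\nabla f(x)\quad\text{s.t.}\quad A^Ty+z=\nabla f(x),\ z\ge0.$$

Achache and Goutali [1] proposed a full-Newton step method for this pair, with the iteration bound $O(\sqrt n\log\frac n\epsilon)$. They impose no condition of self-concordance type [11], because their estimates use $f$ only through the inequality $\Delta x^T\Delta z\ge0$.

Their step, however, also linearizes $\nabla f$, and so it can lose dual feasibility. For their test function $\sum x_i\log x_i$, each step adds $\Delta x_i/x_i-\log(1+\Delta x_i/x_i)\ge0$ to the $i$th dual residual. The analysis becomes valid for every convex $f$ if the dual equation is kept exact. The repaired method is a proximal path-following method. Bounds of the same order for such methods are due to Tran-Dinh, Kyrillidis and Cevher [14] and to Tran-Dinh, Sun and Lu [15].

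This raises a question. *If nothing but convexity is known about $f$, how many exact steps are really needed?*

Put $L=\log\frac n\epsilon$, and suppose that a central point with gap $n$ is given. For $n$ and $L$ above absolute constants, we prove that the worst-case number lies between

$$\Omega\big(\min\{\sqrt n\,L,\ n\}\big)\qquad\text{and}\qquad O\big(\min\{\sqrt n\,L,\ n\log L\}\big).$$

Thus the short-step method is optimal up to a constant for $L\le\sqrt n$, even among randomized methods. At higher accuracy, its dependence on $L$ can be improved exponentially. For example, $\epsilon=2^{-n^2}$ requires $O(n\log n)$ steps instead of $O(n^{5/2})$. These are bounds on information. Computation between steps is free, and our algorithm does not run in polynomial time.

We know of no earlier bound for this problem that is polynomial in $n$ and $\log\log\frac1\epsilon$. With a local oracle, minimizing Lipschitz convex functions on a box takes order $n\log\frac1\epsilon$ queries [10]. Combinatorial methods such as [7] have bounds that are independent of $\epsilon$ but superpolynomial in $n$. The lower bounds in [3, 13] concern methods that stay near the central path. Those in [2, 16] concern proximal oracles with a fixed norm.

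Our algorithm keeps a finite list of possible centers and discards a fixed fraction of it every two steps. Chen, Li and Yannakakis [5] used such a scheme for fixed points of contractions. Searching for a good diagonal scaling is the idea behind Chubanov's method [6]. Balancing a point set before a query is used in point location [8], and our weights are a symmetric Sinkhorn scaling [12]. The new ingredient is Lemma 3.4, which shows that these weights make every possible answer informative. The lower bound adapts the hidden chains of [10, 16] and the wall function of [4].

Section 2 describes the exact step and the algorithm, and Section 3 analyzes the algorithm. Section 4 proves the lower bound, and Section 5 concludes.

Products, quotients, powers, absolute values and inequalities of vectors are coordinatewise. We write $e$ for the vector of ones, $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. The restriction of $x$ to an index set $I$ is $x_I$, and $t_+=\max\{t,0\}$. Logarithms are natural, and $n\ge2$.

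## 2 A primal-dual elimination algorithm for LCCO

Define

$$\Gamma=\{(x,z):\ Ax=b,\ z=\nabla f(x)-A^Ty\ \text{ for some }y\}.$$

No signs are imposed in this definition. We work under three assumptions.

**Assumption 1** The matrix $A$ has full row rank. It may have no rows.

**Assumption 2** The set $\Gamma$ contains a pair with $x>0$ and $z>0$.

**Assumption 3** The function $f$ is convex and continuously differentiable on $\mathbf R^n$.

Convexity gives

$$(x-x')^T(z-z')\ge0\qquad\text{for all }(x,z),(x',z')\in\Gamma.\tag{1}$$

We call $(x,z)\in\Gamma$ an *$\epsilon$-solution* if $x,z\ge0$ and $x^Tz\le\epsilon$. By weak duality, $f(x)$ is then within $\epsilon$ of the optimal value.

### 2.1 The central path

For $\mu>0$, our assumptions imply that $f(x)-\mu\sum\log x_i$ has compact level sets on $\{Ax=b,\ x>0\}$. Its unique minimizer gives the *$\mu$-center*, the positive pair $(x(\mu),z(\mu))\in\Gamma$ with $x(\mu)z(\mu)=\mu e$. As in [1], proximity to it is measured by

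$$\delta(xz;\mu)=\tfrac12\|v^{-1}-v\|,\qquad v=\sqrt{xz/\mu}.$$

If one center is known, we may rescale the variables and $f$ so that it becomes $(e,e)$.

### 2.2 The exact Newton step

Given $\bar x,\bar z>0$ and $r\in\mathbf R^n$, an *exact step* returns the solution of

$$(x,z)\in\Gamma,\qquad \bar zx+\bar xz=r.\tag{2}$$

The pair $(\bar x,\bar z)$ need not lie in $\Gamma$. System (2) is the optimality system of the strongly convex problem

$$\min\Big\{f(x)+\sum_i\frac{\bar z_ix_i^2-2r_ix_i}{2\bar x_i}:\ Ax=b\Big\},$$

so it has exactly one solution. The choice $r=\bar x\bar z+\mu e$ linearizes $xz=\mu e$ at $(\bar x,\bar z)$.

**Proposition 2.1** *If $(e,e)\in\Gamma$ and $L\ge2$, then $O(\sqrt n\,L)$ exact steps yield an $\epsilon$-solution.*

*Proof* The proofs of Lemmas 3.1–3.6 in [1] establish the following. Let $x,z>0$ and $\delta(xz;\mu)\le1/\sqrt2$. Suppose that $z\Delta x+x\Delta z=\mu e-xz$ and $\Delta x^T\Delta z\ge0$. Then $(x+\Delta x,z+\Delta z)$ is positive and has gap at most $(n+1)\mu$. Its proximity for the parameter $(1-\frac1{2\sqrt n})\mu$ is at most $1/\sqrt2$.

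Exact steps stay in $\Gamma$, and they satisfy $\Delta x^T\Delta z\ge0$ by (1). Iterating from $\mu=1$ proves the claim. □

### 2.3 Algorithm

Fix

$$\mu=\frac{\epsilon}{n+1},\qquad\lambda=\frac1{64},\qquad\eta=\frac1{2100\,n},$$

and let $\Lambda\ge1$ satisfy $|\log x_i(\mu)|\le\Lambda$ for all $i$.

A *candidate* is a pair $(p,q)$ with $pq=\mu e$ in which every $p_i$ has the form $(1+\eta)^j$, for an integer $j$ with $|j|\le\lceil\Lambda/\log(1+\eta)\rceil$. The set $\mathcal C_0$ of all candidates satisfies

$$|\mathcal C_0|\le(5000\,n\Lambda)^n.\tag{3}$$

A candidate *passes the test* of $(x,z)\in\Gamma$ if

$$(x-p)^T(z-q)\ge-\eta\,\big(|x|^Tq+|z|^Tp\big).\tag{4}$$

For a nonempty set $\mathcal C=\{(p^a,q^a):a=1,\dots,N\}$ of candidates, define

$$K_{aa'}=2\lambda-\frac1\mu(p^a-p^{a'})^T(q^a-q^{a'}).$$

A positive probability vector $\pi$ is *balancing* if $\pi_a(K\pi)_a$ does not depend on $a$. Given such a vector, put

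$$\bar x=\sum_a\pi_ap^a,\qquad\bar z=\sum_a\pi_aq^a,\qquad G=\lambda+\frac{\bar x^T\bar z}\mu-n.\tag{5}$$

For $t\ge0$, let $(x^t,z^t)\in\Gamma$ be given by the exact step

$$\bar z(x^t-\bar x)+\bar x(z^t-\bar z)=-2t\,(\mu e-\bar x\bar z).\tag{6}$$

This is the usual centering equation, with its right-hand side multiplied by $-2t$.

> **Input** An accuracy $\epsilon>0$ and a bound $\Lambda$.
>
> Set $\mathcal C:=\mathcal C_0$ and repeat:
>
> 1. Find balancing weights for $\mathcal C$, and form $\bar x,\bar z,G$ by (5).
> 2. Compute $(x^0,z^0)$ from (6). If it is an $\epsilon$-solution, return it.
> 3. Set $\rho:=\sqrt{(\bar x^T\bar z-(x^0)^Tz^0)/(\mu G)}$ and $t:=(\rho-1)_+/2$.
> 4. Compute $(x^t,z^t)$ from (6). Remove from $\mathcal C$ all candidates that fail its test.

**Fig. 1** Algorithm 2.3

## 3 Analysis of Algorithm 2.3

We first check that the weights exist and that the list never becomes empty.

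**Lemma 3.1** *Every nonempty set of candidates has balancing weights. Some candidate in $\mathcal C_0$ passes the test of every pair in $\Gamma$.*

*Proof* Since $q^a=\mu/p^a$, all entries of $K$ are at least $2\lambda$. Hence $\frac12\omega^TK\omega-\sum_a\log\omega_a$ attains its minimum over $\omega>0$. At a minimizer, $\omega_a(K\omega)_a=1$ for all $a$. Normalizing $\omega$ gives $\pi$.

Next choose a candidate with $p\le x(\mu)\le(1+\eta)p$. Then $|x(\mu)-p|\le\eta p$ and $|z(\mu)-q|\le\eta q$. Since $p^Tq=x(\mu)^Tz(\mu)$, we have

$$(x-p)^T(z-q)=(x-x(\mu))^T(z-z(\mu))+x^T(z(\mu)-q)+z^T(x(\mu)-p).$$

Now (4) follows from (1). □

Consider one iteration. Multiply all primal vectors by $\sqrt{\bar z/(\mu\bar x)}$ and all dual vectors by $\sqrt{\bar x/(\mu\bar z)}$, keeping their names. This preserves (1) and (4), and it gives

$$p^aq^a=e,\qquad\sum_a\pi_ap^a=\sum_a\pi_aq^a=v,$$

where $v$ is the value of $\sqrt{\bar x\bar z/\mu}$ before scaling. Since $p^a+q^a\ge2e$, we have $v\ge e$. Introduce

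$$g_i=v_i^2-1,\qquad\gamma_i=1-v_i^{-2},\qquad H=\sum_i\gamma_ig_i=\|v-v^{-1}\|^2.$$

Then $G=\lambda+\sum_ig_i\ge\lambda$ and $G-H=\lambda+\sum_i\gamma_i>0$.

Equation (6) now says that, for some vector $u^t$,

$$x^t=s+u^t,\qquad z^t=s-u^t,\qquad s=v+t(v-v^{-1}).$$

In particular $\rho=\|u^0\|/\sqrt G$, so step 3 is well defined. Put also

$$k_{ai}=v_i(p_i^a+q_i^a)-2\ge0,\qquad k_a=(K\pi)_a=2\lambda+\sum_ik_{ai}.$$

We have $\sum_a\pi_ak_{ai}=2g_i$, and therefore $\sum_a\pi_ak_a=2G$. The balancing condition gives $\pi_ak_a=2G/N$. Writing $\mathbb E$ for the *uniform* average over $\mathcal C$, we obtain

$$\mathbb E\Big[\frac{\varphi_a}{k_a}\Big]=\frac1{2G}\sum_a\pi_a\varphi_a\qquad\text{for all }\varphi\in\mathbf R^N.\tag{7}$$

The next lemma splits the left side of the test into terms whose moments we can control.

**Lemma 3.2** *Let $t\ge0$ and $u=u^t$. Define*

$$B_a=\frac{\sum_i\gamma_ik_{ai}+2(G-H)}{k_a},\qquad Y_a=\frac{u^T(p^a-q^a)}{k_a},$$

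*and $\Theta=\lambda+(1+2t)G+t^2H-\|u\|^2$. Then*

$$(x^t-p^a)^T(z^t-q^a)=\Theta-k_a(1+tB_a-Y_a).\tag{8}$$

*Moreover,*

$$0\le B_a\le3,\qquad\mathbb EB_a=1,\qquad\mathbb EY_a=0,\qquad\mathbb EY_a^2\le\frac{2\|u\|^2}G.$$

*Proof* The left side of (8) equals

$$\|s\|^2-\|u\|^2+n-s^T(p^a+q^a)+u^T(p^a-q^a).$$

Here $s_i=(1+t\gamma_i)v_i$, so $s_i(p^a_i+q^a_i)=(1+t\gamma_i)(k_{ai}+2)$. Using $\gamma_iv_i^2=g_i$ and $g_i-\gamma_i=\gamma_ig_i$, we find

$$s_i^2+1-2(1+t\gamma_i)=g_i+(2t+t^2)\gamma_ig_i.$$

The left side of (8) is therefore

$$G+\lambda+(2t+t^2)H-\|u\|^2-k_a-t\sum_i\gamma_ik_{ai}+k_aY_a,$$

which is the right side.

Since $k_{ai}\ge2(v_i-1)\ge\gamma_i$, we have $0<G-H\le k_a$. Together with $0\le\gamma_i\le1$, this gives $0\le B_a\le3$. By (7),

$$\mathbb EB_a=\frac{2H+2(G-H)}{2G}=1,\qquad\mathbb EY_a=\frac{u^T(v-v)}{2G}=0.$$

Finally,

$$(p_i^a-q_i^a)^2=(p_i^a+q_i^a-2)(p_i^a+q_i^a+2)\le\frac{k_{ai}}{v_i}\cdot2(p_i^a+q_i^a).$$

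The Cauchy–Schwarz inequality then yields

$$Y_a^2\le\frac2{k_a}\sum_iu_i^2\,\frac{p_i^a+q_i^a}{v_i}.$$

By (7), the average of the right side is $2\|u\|^2/G$. □

The value of $t$ in step 3 is chosen to control both $\Theta$ and $u^t$.

**Lemma 3.3** *If the iteration does not stop in step 2, then the value $t$ of step 3 satisfies*

$$\|u^t\|\le(1+3t)\sqrt G,\qquad\Theta\le\lambda+G,\qquad\frac\lambda{2G}\le\frac{1+t}8.$$

*Proof* Applying (1) to the two steps gives

$$\|u^t-u^0\|\le\|s-v\|=t\sqrt H\le t\sqrt G.$$

Since $\rho\le1+2t$, the first bound follows.

The second bound is immediate if $t=0$. If $t>0$, then $\rho=1+2t$, so $\|u^t\|\ge(1+t)\sqrt G$ and $\Theta\le\lambda$.

Suppose that $G+\|u^0\|^2\le1$. Then $v\pm u^0\ge0$, and the scaled gap is at most $\|v\|^2\le n+1$. The algorithm would thus have stopped. Hence

$$1<G(1+\rho^2)\le4G(1+t)^2.$$

Using $G\ge\lambda$, we conclude that $\frac\lambda{2G}\le\frac{\sqrt\lambda}{2\sqrt G}\le\frac{1+t}8$. □

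**Lemma 3.4** *An iteration that does not stop removes at least $|\mathcal C|/900$ candidates.*

*Proof* Put $W_a=1+tB_a-Y_a$. Lemmas 3.2 and 3.3 give

$$\mathbb EW_a=1+t,\qquad(\mathbb EW_a^2)^{1/2}\le(1+\sqrt2)(1+3t)\le7.5\,(1+t).\tag{9}$$

If candidate $a$ passes the test, then (4), (8) and Lemma 3.3 imply

$$W_a\le\frac{G+\lambda+\eta\,(|x^t|^Tq^a+|z^t|^Tp^a)}{k_a}.$$

The right side is nonnegative for every $a$. Hence, by (7),

$$\mathbb E[W_a\mathbf 1_{\rm pass}]\le\frac12+\frac\lambda{2G}+\frac\eta{2G}\,v^T(|x^t|+|z^t|).\tag{10}$$

Since $\|v\|^2=n+G-\lambda$ and $G\ge1/64$, we have $G\le\|v\|^2\le65nG$. It follows that

$$v^T(|x^t|+|z^t|)\le2v^Ts+2\|v\|\|u^t\|\le8(1+t)\|v\|^2\le520\,nG\,(1+t).$$

The last term of (10) is thus at most $(1+t)/8$. By Lemma 3.3, the whole right side is at most $\frac34(1+t)$.

Let $\tau$ be the fraction of candidates that fail. By (9) and the Cauchy–Schwarz inequality,

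$$\frac{1+t}4\le\mathbb E[W_a\mathbf 1_{\rm fail}]\le7.5\,(1+t)\sqrt\tau.$$

Hence $\tau\ge1/900$. □

**Theorem 3.1** *Let Assumptions 1–3 hold, let $\mu=\epsilon/(n+1)$, and let $\Lambda\ge1$ satisfy $|\log x_i(\mu)|\le\Lambda$ for all $i$. Then Algorithm 2.3 returns an $\epsilon$-solution after at most*

$$1800\,n\log(5000\,n\Lambda)+1$$

*exact steps.*

*Proof* By Lemma 3.1, the list is never empty. By Lemma 3.4, at most $900\log|\mathcal C_0|$ iterations fail to stop. Each of them uses two steps, and the last iteration uses one. Now apply (3). □

The algorithm needs no starting point. A known center serves only to supply $\Lambda$.

**Theorem 3.2** *Let Assumptions 1–3 hold, with $(e,e)\in\Gamma$ and $L=\log\frac n\epsilon\ge2$. Then a deterministic method finds an $\epsilon$-solution in $O(\min\{\sqrt n\,L,\ n\log L\})$ exact steps.*

*Proof* We have $\mu\le1$. Applying (1) to $(e,e)$ and the $\mu$-center gives $e^T(x(\mu)+z(\mu))\le2n$. Hence $\mu/(2n)\le x_i(\mu)\le2n$, and we may take $\Lambda=L+\log(2n+2)$.

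If $L\ge\sqrt n$, the bound of Theorem 3.1 is $O(n\log L)$. If $L<\sqrt n$, the bound of Proposition 2.1 is already $O(n)$. In each case, use the method with the smaller bound. □

## 4 A lower bound

In this section there are no equality constraints, and auxiliary symbols are defined afresh. A *query* specifies vectors $\alpha>0$, $\beta\ge0$ and $r$. Its *answer* is the unique triple $(x,z,f(x))$ with

$$z=\nabla f(x),\qquad\alpha x+\beta z=r.\tag{11}$$

Exact steps are queries, and so are evaluations of $f$ and $\nabla f$ (take $\beta=0$). A *method* may choose its queries and its output by any rule, possibly randomized, but it has no other access to $f$.

### 4.1 The hard problems

Let $L\ge20$, and let $n$ be so large that $\theta:=2560/\sqrt n\le1/100$. Put

$$J=\big\lfloor\min\{n/4,\ L/(8\theta)\}\big\rfloor\ge250.$$

Choose distinct indices $i_1,j_1,\dots,i_J,j_J$ uniformly at random. Let $I_a$ be the set of indices outside the first $a$ pairs. For $1\le k\le J$, define

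$$h_k=e_{i_k}+e_{j_k},\qquad g_k=e_{i_k}-e_{j_k},\qquad\xi_k=(1-\theta)^{k-1},\qquad w_k=\xi_k/2.$$

Set also $w_0=1$, $\xi_{J+1}=w_{J+1}=0$ and $g_{J+1}=0$. For $0\le l\le J+1$, let

$$P^l=\sum_{1\le k<l}\xi_kh_k+\sum_{1\le k\le l}\xi_kg_k,\qquad Q^l=\sum_{1\le k<l}\xi_kh_k-\sum_{1\le k\le l}\xi_kg_k.$$

The vectors $x^*=P^{J+1}$ and $z^*=Q^{J+1}$ are nonnegative. For $0\le l\le J$, define

$$T_l(X)=\min_\pi\Big\{R+w_l+\sum_m\pi_m(w_l-w_m)_+\Big\},\qquad R=\Big(\Big\|X-\sum_m\pi_mP^m\Big\|^2+w_l^2\Big)^{1/2},\tag{12}$$

where $\pi$ ranges over probability vectors on $\{0,\dots,J+1\}$. Finally, put

$$F_0=\tfrac12T_0^2-\tfrac92,\qquad F_l(X)=X^TQ^l+\tfrac12T_l(X)^2\quad(l\ge1),\qquad F=\max_{0\le l\le J}F_l.$$

The objective in (12) is positive, smooth and jointly convex in $(X,\pi)$. Hence $\frac12T_l^2$ is convex and differentiable. For any minimizing $\pi$, its gradient is

$$d\,\Big(X-\sum_m\pi_mP^m\Big),\qquad d=T_l(X)/R\in[1,3].\tag{13}$$

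The hard objective is the Moreau envelope

$$f(x)=\min_X\Big\{F(X)+\frac{\|x-X\|^2}{2\sigma}\Big\},\qquad\sigma=\frac{w_J^2}n.$$

It is convex and continuously differentiable, and $f\le F$. Moreover, $Z\in\partial F(X)$ holds exactly when $Z=\nabla f(X+\sigma Z)$. In that case $f(X+\sigma Z)=F(X)+\frac\sigma2\|Z\|^2$.

Substitute $x=X+\sigma Z$ and $z=Z$ in (11), and normalize each equation. Every query then takes the form

$$Z\in\partial F(X),\qquad(e-\kappa)X+\kappa Z=c,\qquad\kappa\in(0,1)^n.\tag{14}$$

This system has a unique solution for every finite convex function in place of $F$.

**Lemma 4.1** *We have $f(x^*)\le0$. There are positive multiples $x^\circ,z^\circ$ of $e$, independent of the random indices, such that $z^\circ=\nabla f(x^\circ)$ and $(x^\circ)^Tz^\circ\le500$.*

*Proof* Taking $\pi_{J+1}=1$ shows that $T_l(x^*)\le3w_l$. For $l\ge1$ we have $(x^*)^TQ^l=-8w_l^2$. Hence $F_l(x^*)\le0$ for all $l$.

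Let $X=20e/\sqrt n$ and $R_0=\sqrt{401}$. For every $m$,

$$X^TP^m=X^TQ^m\le\frac{40}{\theta\sqrt n}=\frac1{64}.$$

Since $w_0-w_m\ge\frac12$ for $m\ge1$, the choice $\pi_0=1$ satisfies the optimality conditions for $T_0(X)$. Thus $T_0(X)=R_0+1$. The same choice gives $T_l(X)\le R_0+\frac12$ for $l\ge1$, so

$$F_0(X)-F_l(X)\ge\tfrac12R_0-\tfrac92-\tfrac1{64}>0.$$

By (13), we may take $z^\circ=(1+1/R_0)X$ and $x^\circ=X+\sigma z^\circ$. □

### 4.2 The information in one query

For $1\le a\le J$, define $F^{[a]}$ like $F$, but use only the indices $l\le a$ and vectors $\pi$ supported on $\{0,\dots,a\}$. This function depends only on the first $a$ pairs.

Put $\zeta=\theta/32=80/\sqrt n$. Given a query (14), let $\phi_k=|c_{i_k}|+|c_{j_k}|$ and $\phi_{J+1}=0$. An index $m\in\{a,\dots,J\}$ is a *violation at level $a$* if

$$\sum_{k=a}^m\phi_k>\zeta\,(m-a+1)\,\|c_{I_{a-1}}\|.$$

Level $a$ is *favorable* for the query if $\kappa_{i_a}\le\kappa_{j_a}$.

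**Lemma 4.2** *Suppose that level $a$ is favorable for a query and has no violation. Then the answer is unchanged when $F$ is replaced by $F^{[a]}$. If the returned point satisfies $x\ge0$, then $f(x)\ge w_J^2/2$.*

*Proof* Let $(X,Z)$ solve (14) for $F^{[a]}$. On $I_{a-1}$, the vectors $P^m$ and $Q^m$ vanish for $m<a$, while $P^a=-Q^a=\xi_ag_a$. The subgradient $Z$ is a convex combination of gradients of the pieces of $F^{[a]}$, and (13) also holds after truncation. Thus $Z=dX-sg_a$ on $I_{a-1}$, for some $d\in[1,3]$ and $s\ge0$. Consequently,

$$X_i=\frac{c_i+s\kappa_i(g_a)_i}{1+(d-1)\kappa_i}\qquad(i\in I_{a-1}).$$

The function $y\mapsto y/(1+(d-1)y)$ is increasing on $(0,1)$. Since level $a$ is favorable, it follows that $X^Th_a\le\phi_a$. For $k>a$, both $|X^Th_k|$ and $|X^Tg_k|$ are at most $\phi_k$.

Write $C=\|c_{I_{a-1}}\|$. The absence of violations gives

$$\|X_{I_a}\|\ge\frac{(1-\zeta)C}3\ge\frac C4,\qquad\sum_{k=a}^m(\phi_k+\phi_{k+1})\le4\zeta C\,(m-a+1)\quad(a\le m\le J).$$

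The $\xi_k$ decrease, and $\theta\xi_k/2\le w_k-w_{k+1}$. Summation by parts therefore yields, for $a<m\le J+1$,

$$\begin{aligned}\max\{X^T(P^m-P^a),\ X^T(Q^m-Q^a)\}&\le\sum_{k=a}^{m-1}\xi_k(\phi_k+\phi_{k+1})\\&\le4\zeta C\sum_{k=a}^{m-1}\xi_k\le(w_a-w_m)\|X_{I_a}\|.\end{aligned}\tag{15}$$

First let $l\le a$, and let $\pi$ solve the truncated problem (12). Its value of $R$ is at least $\|X_{I_a}\|$. For $m>a$, the vector $P^m-P^a$ is orthogonal to $P^0,\dots,P^a$. Hence the partial derivative of the objective in $\pi_m$, minus that in $\pi_a$, equals

$$w_a-w_m-X^T(P^m-P^a)/R.$$

This is nonnegative by (15), so $\pi$ also solves the full problem. Truncation thus changes neither the value nor the gradient of $F_l$ at $X$.

Next let $l>a$, and take the $\pi$ and $R$ just obtained for $T_a(X)$. Then $T_a(X)=R+w_a$ and $T_l(X)\le R+w_l$. By (15),

$$F_a(X)-F_l(X)\ge(w_a-w_l)R-X^T(Q^l-Q^a)\ge0.$$

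It follows that $F(X)=F^{[a]}(X)$ and $Z\in\partial F(X)$, which proves the first claim.

Finally, (15) with $m=J+1$ and the bound $R\ge w_a$ give

$$F(X)\ge X^Tz^*-w_aR+\tfrac12(R+w_a)^2\ge X^Tz^*+w_a^2.$$

Suppose that $x=X+\sigma Z\ge0$. Since $\|z^*\|^2\le4J\le n$, we obtain

$$f(x)\ge w_a^2+x^Tz^*-\sigma Z^Tz^*+\tfrac\sigma2\|Z\|^2\ge w_a^2-\tfrac\sigma2\|z^*\|^2\ge\tfrac12w_J^2.\qquad\square$$

The *reach* of a query at level $a$ is $m-a+1$, where $m$ is the last violation at that level. The reach is zero if there is no violation.

**Lemma 4.3** *If a query depends only on the first $a-1$ pairs, then its expected reach at level $a$ is at most $1/100$.*

*Proof* Condition on these pairs. If $c_{I_{a-1}}=0$, there is no violation. Otherwise we may assume $\|c_{I_{a-1}}\|=1$. At least $n/2$ indices are available for each later pair. So for $k\ge a$ and $y\ge0$,

$$\Pr(\phi_k>y\mid\text{earlier pairs})\le\min\Big\{1,\ \frac4n\,\#\{i\in I_{a-1}:2|c_i|>y\}\Big\}.$$

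We can therefore couple the $\phi_k$ with independent, identically distributed variables $\phi_k'\ge\phi_k$ whose tail function is the right side. These satisfy $\mathbb E(\phi_k')^2\le16/n$, and hence $\mathbb E\phi'_k\le\zeta/4$.

Kingman's inequality [9] concerns a random walk started at zero whose independent, identically distributed increments $D$ have negative mean and finite variance. It states that the expected supremum of the walk is at most $\operatorname{Var}D/(2|\mathbb ED|)$.

For the increments $\phi'_k-\zeta/2$, the supremum $S$ thus satisfies $\mathbb ES\le32/(n\zeta)$. A reach of $\ell$ forces $S\ge\zeta\ell/2$. The expected reach is therefore at most $64/(n\zeta^2)=1/100$. □

### 4.3 The number of queries

**Lemma 4.4** *Fix a deterministic method with an infinite sequence of queries. With probability at least $0.9$, each of its first $\lfloor J/6\rfloor$ queries satisfies the hypothesis of Lemma 4.2 at some level.*

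*Proof* Extend the method arbitrarily to all sequences of answers. For $0\le M\le J$, define a *walk with horizon $M$*. It starts at level $1$, holding the first query, and stops on reaching level $M+1$. At a level $a\le M$ it acts as follows.

1. If the current query has a violation $m\le M$ at level $a$, take the last such $m$ and move to level $m+1$.
2. Otherwise, if level $a$ is not favorable, move to level $a+1$.
3. Otherwise, answer the query using $F^{[a]}$, take the method's next query, and move to level $a+1$.

This walk depends only on the first $M$ pairs. By Lemma 4.2, the walk with horizon $J$ gives only true answers.

Let $\mathcal Q_a$ be the query held at the end of the walk with horizon $a-1$. It depends only on the first $a-1$ pairs. Let $\ell_a$ be its reach at level $a$, and let $U$ be the number of levels $a$ that are favorable for $\mathcal Q_a$.

Suppose that the walk with horizon $J$ visits level $a$. All violations it has met before are then smaller than $a$. It has therefore made the same moves as the walk with horizon $a-1$, and it holds $\mathcal Q_a$.

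Moves of the first kind thus cover at most $\sum_a\ell_a$ levels. Every other level counted by $U$ produces an answer. So the walk answers at least $U-\sum_a\ell_a$ queries.

Given the earlier pairs, level $a$ is favorable for $\mathcal Q_a$ with probability at least $1/2$, by symmetry of $i_a$ and $j_a$. The Azuma–Hoeffding inequality gives

$$\Pr(U\le J/3)\le\exp(-J/18)<0.01.$$

Lemma 4.3 and Markov's inequality give $\Pr(\sum_a\ell_a\ge J/6)\le0.06$. Outside these two events, more than $J/6$ queries are answered. □

**Theorem 4.1** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $L=\log\frac n\epsilon\ge20$. Consider a randomized method that makes at most*

$$c_0\min\{\sqrt n\,L,\ n\}$$

*queries of the form (11). Then there is a convex, continuously differentiable $\hat f$ with $\nabla\hat f(e)=e$ on which the method, with probability at least $0.9$, fails to output a point $x\ge0$ satisfying $\hat f(x)\le\min_{x'\ge0}\hat f(x')+\epsilon$.*

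*Proof* Put $\mu^\circ=(x^\circ)^Tz^\circ/n\le500/n$ and $\hat f(x)=f(x^\circ x)/\mu^\circ$. Then $\nabla\hat f(e)=e$. The scaling does not depend on the random indices, so queries to $\hat f$ are equivalent to queries to $f$.

Choose $c_0$ so that the number of queries is at most $\lfloor J/6\rfloor-1$. Fix the random choices of the method. Append an evaluation at its output, and repeat that query indefinitely.

By Lemmas 4.1, 4.2 and 4.4, with probability at least $0.9$ the output is infeasible or has error at least

$$\frac{w_J^2}{2\mu^\circ}\ge\frac{n\exp(-4\theta J)}{4000}\ge\frac{n\exp(-L/2)}{4000}>n\exp(-L)=\epsilon.$$

Averaging over the method's random choices shows that some fixed choice of indices has the required property. □

## 5 Conclusion

For general convex objectives and a central start, we have determined the number of exact full-Newton steps within a factor $O(\log\log\frac n\epsilon)$. When $\log\frac n\epsilon=O(\sqrt n)$, the bounds agree up to a constant, and the repaired short-step method is optimal. At any higher accuracy, $O(n\log\log\frac n\epsilon)$ steps suffice.

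We have not shown that the doubly logarithmic factor is necessary. Our lower bound uses nonquadratic objectives and diagonal scalings, so it does not cover linear or quadratic programs, or steps in arbitrary metrics. Finally, Algorithm 2.3 stores exponentially many candidates, and we do not know whether equally informative steps can be selected in polynomial time.

## References

1. Achache, M., Goutali, M.: Complexity analysis and numerical implementation of a full-Newton step interior-point algorithm for LCCO. Numer. Algor. **70**, 393–405 (2015)
2. Adil, D., Bullins, B., Jambulapati, A., Sidford, A.: Convex optimization with $p$-norm oracles. arXiv:2410.24158 (2024)
3. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
4. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655 (2019)
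5. Chen, X., Li, Y., Yannakakis, M.: Computing a fixed point of contraction maps in polynomial queries. In: Proc. STOC (2024)
6. Chubanov, S.: A polynomial projection algorithm for linear feasibility problems. Math. Program. **153**, 687–713 (2015)
7. Gärtner, B.: A subexponential algorithm for abstract optimization problems. SIAM J. Comput. **24**, 1018–1035 (1995)
8. Hopkins, M., Kane, D., Lovett, S., Mahajan, G.: Point location and active learning: learning partitions almost optimally. In: Proc. FOCS (2020)
9. Kingman, J.F.C.: Some inequalities for the queue GI/G/1. Biometrika **49**, 315–324 (1962)
10. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
11. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
12. Sinkhorn, R.: A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist. **35**, 876–879 (1964)
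13. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
14. Tran-Dinh, Q., Kyrillidis, A., Cevher, V.: A single-phase, proximal path-following framework. arXiv:1603.01681 (2016)
15. Tran-Dinh, Q., Sun, T., Lu, S.: Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms. arXiv:1707.07403 (2017)
16. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
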